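\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ur}[theorem]{Stepsize Rule}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Convergence Proof for Retraction-Based\\ Gradient Projection Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xu and Wu that retraction-based gradient projection algorithms on Riemannian manifolds accumulate only at stationary points. One argument covers all four of their stepsize rules, under their hypotheses. It rests on an elementary inequality that holds both along the feasible direction and along the projection arc. The line searches are analyzed without the Mean Value Theorem, the monotonicity lemma of Gafni and Bertsekas, compactness of search directions, or a case distinction on the stepsizes.
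\end{abstract}

\section{Introduction}

In this paper, we simplify the convergence analysis of the gradient projection algorithms of Xu and Wu \cite{XW}. Section~\ref{sec-convex} recalls their notion of a convex set on a manifold. Section~\ref{sec-alg} states their algorithms and their two convergence results \cite[Propositions 3.7 and 3.9]{XW}. Appendix~\ref{app-proofs} proves both results in full, using only calculus and the projection theorem for closed convex sets.

\medskip
\textbf{Related Work and Our Contributions.}
The proof in \cite[Appendix A]{XW} adapts the Euclidean theory in \cite[Section 3.3]{Bertsekas}. It consists of three separate arguments supported by eight lemmas. Along the feasible direction, it shows that the search directions are gradient related, extracts a convergent subsequence of normalized directions, and applies the Mean Value Theorem to the last rejected trial step. Along the projection arc, it distinguishes whether the stepsizes stay away from zero. Both cases quote the lemma that $\|\Pi(t\mathbf{z})\|/t$ is nonincreasing in $t>0$, where $\Pi$ is the projection onto a closed convex set containing the origin. This lemma is due to Gafni and Bertsekas \cite{GB}; see also \cite[Lemma 2.2]{CM}. The third argument treats constant stepsizes. A revised version \cite{XW2} adds convergence rates and keeps the same method along the feasible direction.

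Other analyses are available in linear spaces. Salzo \cite{Salzo} treats both kinds of line search, and constant stepsizes, together for convex problems, again with the monotonicity lemma. Kanzow and Mehlitz \cite{KM} study proximal gradient methods by applying the Mean Value Theorem to the last rejected step and comparing that step with the accepted one. The closest work to ours is that of Olikier and Waldspurger \cite[Section 5]{OW}, on the projection arc for an arbitrary closed subset of a Euclidean space. Near a nonstationary point, and for stepsizes in a suitable interval, they show that the projected step differs from the gradient step by a relative error less than one. They then bound the Taylor remainder uniformly on a neighborhood and compare consecutive iterates. These results do not cover constraint sets that vary with the base point in a tangent bundle.

Our proof combines two ideas, each with a precedent. The first is Lemma~\ref{lemma-ball}, a relative error bound like \cite[Proposition 5.2]{OW}. For convex sets it is explicit and holds at every point for every trial stepsize. The comparison of distances behind it is the case of an indicator function in a lemma of Karimi, Nutini and Schmidt \cite[Appendix E]{KNS}. The second idea is to hold one trial stepsize fixed while the iterates approach their limit point. For searches along a given direction, this device appears in Fliege and Svaiter \cite{FS}; compare \cite{FGGL} on Hadamard manifolds. The underlying principle, that a locally uniform decrease excludes a limit point, goes back to Polak \cite{Polak}; see also \cite[Section 3]{OGA}.

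Our contribution is to show that these two ideas suffice for the whole theorem. Lemma~\ref{lemma-ball} removes the difference between the projection arc and the feasible direction. It supplies both an acceptable trial stepsize at the limit point and a lower bound for the decrease at every larger accepted stepsize. Continuity then takes the place of all uniform remainder estimates.

\section{Retraction-Specific Convex Sets}\label{sec-convex}

We begin with the standard notion of a retraction and the one fact that we quote about projections.

\begin{definition}[{\cite[Definition 4.1.1]{AMS}, \cite[Definition 2.1]{XW}}]\label{def-retraction}
A $C^1$ map $R:TM\to M$ is a retraction on the manifold $M$ if each restriction $R_x=R|_{T_xM}$ sends the zero vector $\mathbf{0}_x$ to $x$ and has the identity of $T_xM$ as its differential at $\mathbf{0}_x$.
\end{definition}

\begin{proposition}[{\cite[Proposition 1.1.4]{Bertsekas}}]\label{prop-projection}
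Let $K$ be a nonempty closed convex set in a finite dimensional real inner product space. Each vector $\mathbf{u}$ has a unique nearest point $\Pi_K(\mathbf{u})$ in $K$, and
\begin{equation}\label{eq-projection}
\langle \mathbf{u}-\Pi_K(\mathbf{u}),\,\mathbf{w}-\Pi_K(\mathbf{u})\rangle\leq 0\quad\text{for all }\mathbf{w}\in K.
\end{equation}
\end{proposition}

\begin{definition}[{\cite[Definition 2.3]{XW}}]\label{def-convex}
Given a retraction $R$ on a Riemannian manifold $M$, an $R$-convex set is a closed set $C\subset M$ together with sets $C_x\subset T_xM$, one for each $x\in C$, with the following properties.
\begin{enumerate}
\item (\textbf{Fiber-wise convexity}) Each $C_x$ is closed and convex.
\item (\textbf{Local surjectivity}) We have $\mathbf{0}_x\in C_x$ and $R_x(C_x)\subset C$. Moreover, $R_x$ maps some open neighborhood of $\mathbf{0}_x$ in $C_x$ homeomorphically onto an open neighborhood of $x$ in $C$.
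\item (\textbf{Projective continuity}) Whenever $x_k\to x$ in $C$ and vectors $\mathbf{u}_k\in T_{x_k}M$ converge in $TM$ to $\mathbf{u}\in T_xM$, we have $\Pi_{C_{x_k}}(\mathbf{u}_k)\to\Pi_{C_x}(\mathbf{u})$ in $TM$.
\end{enumerate}
\end{definition}

\section{Retraction-Based Gradient Projection Algorithms}\label{sec-alg}

From now on, we fix a Riemannian manifold $M$, a retraction $R$, an $R$-convex set $C$ with fibers $C_x$, and a $C^1$ function $f:M\to\R$. We abbreviate $\Pi_{C_x}$ to $\Pi_x$ and omit the base point from inner products and norms. The definitions in this section are those of \cite[Section 3]{XW}.

\subsection{The iteration}

Starting from $x_0\in C$, the algorithm computes
\begin{equation}\label{eq-iteration}
x_{k+1}=R_{x_k}\bigl(\alpha_k\,\Pi_{x_k}(-s_k\nabla f(x_k))\bigr),\qquad \alpha_k\in[0,1],\quad s_k>0.
\end{equation}
The argument of $R_{x_k}$ lies in $C_{x_k}$, which is convex and contains $\mathbf{0}_{x_k}$. So all iterates lie in $C$.

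\subsection{Stepsize rules}

Each rule has a parameter $s>0$, which \cite{XW} calls $\bar s$ in the case of Rule~\ref{ur-arc}. The Armijo rules have two more parameters $\beta,\sigma\in(0,1)$. We say that $\mathbf{v}\in C_x$ passes the Armijo test at $x$ if
\begin{equation}\label{eq-test}
f(x)-f(R_x(\mathbf{v}))\geq-\sigma\langle\nabla f(x),\mathbf{v}\rangle.
\end{equation}

\begin{ur}[Limited Minimization]\label{ur-min}
Take $s_k=s$, and let $\alpha_k$ be any minimizer of $\alpha\mapsto f(R_{x_k}(\alpha\,\Pi_{x_k}(-s\nabla f(x_k))))$ on $[0,1]$.
\end{ur}

\begin{ur}[Armijo Along the Feasible Direction]\label{ur-direction}
Take $s_k=s$ and $\alpha_k=t$, where $t$ is the largest of $1,\beta,\beta^2,\dots$ for which $t\,\Pi_{x_k}(-s\nabla f(x_k))$ passes the Armijo test at $x_k$.
\end{ur}

\begin{ur}[Armijo Along the Projection Arc]\label{ur-arc}
Take $\alpha_k=1$ and $s_k=ts$, where $t$ is the largest of $1,\beta,\beta^2,\dots$ for which $\Pi_{x_k}(-ts\nabla f(x_k))$ passes the Armijo test at $x_k$.
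\end{ur}

\begin{ur}[Constant Stepsize]\label{ur-constant}
Take $\alpha_k=1$ and $s_k=s$.
\end{ur}

\subsection{Stationary points}

\begin{definition}\label{def-stationary}
We call $x\in C$ stationary for $f|_C$ if $\langle\nabla f(x),\mathbf{w}\rangle\geq0$ for every $\mathbf{w}\in C_x$.
\end{definition}

Inequality~\eqref{eq-projection} with $K=C_x$ and $\mathbf{u}=-s\nabla f(x)$ gives at once
\begin{equation}\label{eq-stationary}
\Pi_x(-s\nabla f(x))=\mathbf{0}_x\quad\Longrightarrow\quad x\text{ is stationary for }f|_C.
\end{equation}

\subsection{Convergence results}

\begin{proposition}[{\cite[Proposition 3.7]{XW}}]\label{prop-main}
Rules~\ref{ur-min}, \ref{ur-direction} and~\ref{ur-arc} are well defined. Under each of them, and for any $x_0\in C$, all limit points of Iteration~\eqref{eq-iteration} are stationary for $f|_C$.
\end{proposition}

Constant stepsizes require a Lipschitz condition.

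\begin{definition}\label{def-lipschitz}
The gradient of $f$ is $R$-Lipschitz over $C$ with constant $L>0$ if
\begin{equation}\label{eq-lipschitz}
\|\nabla(f\circ R_x)(\mathbf{v})-\nabla(f\circ R_x)(\mathbf{0}_x)\|\leq L\|\mathbf{v}\|\quad\text{for all }x\in C\text{ and }\mathbf{v}\in C_x.
\end{equation}
\end{definition}

\begin{proposition}[{\cite[Proposition 3.9]{XW}}]\label{prop-constant}
Suppose that Inequality~\eqref{eq-lipschitz} holds and that $0<s<2/L$. Under Rule~\ref{ur-constant}, and for any $x_0\in C$, all limit points of Iteration~\eqref{eq-iteration} are stationary for $f|_C$.
\end{proposition}

The proofs are in Appendix~\ref{app-proofs}. The idea is that, at a nonstationary point, some trial stepsize passes the Armijo test strictly. The same stepsize then passes at all nearby points, so backtracking never goes below it there. Each visit to a small neighborhood of the point therefore lowers $f$ by a fixed amount, which is impossible near a limit point.

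\section{Conclusion and Final Remarks}

The convergence results for all four stepsize rules follow from one inequality and one continuity argument. The shorter proof also uses less: Proposition~\ref{prop-main} remains true when $R$ is merely continuous and each $R_x$ is differentiable at $\mathbf{0}_x$ (Remark~\ref{rk-hypotheses}).

\medskip
\textbf{Limitations.} As in \cite{XW}, the results do not assert that limit points exist or that the whole sequence converges. We do not address the rates obtained under additional assumptions in \cite{XW2}. Our argument uses the fact that Rules~\ref{ur-direction} and~\ref{ur-arc} try the same list of stepsizes at every iteration.

\appendix

\section{Proofs of Results in Section~\ref{sec-alg}}\label{app-proofs}

For $x\in C$, put $\mathbf{u}(x)=-s\nabla f(x)$ and $\mathbf{d}(x)=\Pi_x(\mathbf{u}(x))$. For $0<t\leq1$, define the trial step $\mathbf{v}_t(x)\in C_x$ and its predicted decrease $P_t(x)$ by
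\[
\mathbf{v}_t(x)=
\begin{cases}
\Pi_x(t\,\mathbf{u}(x)) & \text{under Rule~\ref{ur-arc}},\\
t\,\mathbf{d}(x) & \text{under the other rules},
\end{cases}
\qquad
P_t(x)=-\langle\nabla f(x),\mathbf{v}_t(x)\rangle.
\]
In both cases $\mathbf{v}_1=\mathbf{d}$. We drop the argument $x$ when it is fixed.

\subsection{One inequality for both search paths}

\begin{lemma}\label{lemma-ball}
For all $x\in C$ and $0<t\leq1$,
\begin{equation}\label{eq-ball}
\|t\mathbf{u}-\mathbf{v}_t\|^2\leq t^2\bigl(\|\mathbf{u}\|^2-\|\mathbf{d}\|^2\bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq-bounds}
\|\mathbf{v}_t\|\leq 2t\|\mathbf{u}\|
\qquad\text{and}\qquad
P_t\geq\frac{t}{2s}\|\mathbf{d}\|^2+\frac{1}{2st}\|\mathbf{v}_t\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The vector $t\mathbf{d}$ lies in $C_x$, and $\mathbf{v}_t$ is either $t\mathbf{d}$ or the point of $C_x$ nearest to $t\mathbf{u}$. Hence $\|t\mathbf{u}-\mathbf{v}_t\|\leq t\|\mathbf{u}-\mathbf{d}\|$. Inequality~\eqref{eq-projection} with $\mathbf{w}=\mathbf{0}_x$ gives $\langle\mathbf{u}-\mathbf{d},\mathbf{d}\rangle\geq0$, that is, $\|\mathbf{u}-\mathbf{d}\|^2\leq\|\mathbf{u}\|^2-\|\mathbf{d}\|^2$. This proves \eqref{eq-ball}. The first bound in \eqref{eq-bounds} follows by the triangle inequality. The second follows by expanding the left side of \eqref{eq-ball}, since $\langle\mathbf{u},\mathbf{v}_t\rangle=sP_t$.
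\end{proof}

\subsection{The two Armijo rules and the limited minimization rule}

\begin{proof}[Proof of Proposition~\ref{prop-main}]
Under Rule~\ref{ur-min}, a minimizer exists by continuity, and we set $\beta=\sigma=1/2$ for the purpose of the proof. Under all three rules, put
\[
E_t(x)=f(x)-f(R_x(\mathbf{v}_t(x)))-\sigma P_t(x),
\]
so that $\mathbf{v}_t(x)$ passes the Armijo test exactly when $E_t(x)\geq0$. For fixed $t$, the maps $\mathbf{d},\mathbf{v}_t:C\to TM$ are continuous, by projective continuity and the continuity of $\nabla f$. So $E_t$ is continuous on $C$.

\smallskip
\emph{Step 1: the test at a single point.} Fix $x\in C$. By the chain rule, $\nabla(f\circ R_x)(\mathbf{0}_x)=\nabla f(x)$. Since $\|\mathbf{v}_t\|\leq2t\|\mathbf{u}\|$, it follows that $f(x)-f(R_x(\mathbf{v}_t))=P_t+o(t)$ as $t\to0^+$. By \eqref{eq-bounds},
\[
E_t=(1-\sigma)P_t+o(t)\geq\frac{(1-\sigma)\|\mathbf{d}\|^2}{2s}\,t+o(t).
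\]
Therefore
\begin{equation}\label{eq-strict}
\mathbf{d}(x)\neq\mathbf{0}_x\quad\Longrightarrow\quad E_t(x)>0\text{ for all sufficiently small }t>0.
\end{equation}
If $\mathbf{d}(x)=\mathbf{0}_x$, then $E_1(x)=0$. So there is always a largest $t\in\{1,\beta,\beta^2,\dots\}$ with $E_t(x)\geq0$, and the Armijo rules are well defined. Denote this number by $t_k$ when $x=x_k$.

\smallskip
\emph{Step 2: the decrease.} Under either Armijo rule, $x_{k+1}=R_{x_k}(\mathbf{v}_{t_k}(x_k))$. Under Rule~\ref{ur-min}, we have $f(x_{k+1})\leq f(R_{x_k}(\mathbf{v}_{t_k}(x_k)))$, because $\alpha=t_k$ is allowed in the minimization. Thus $E_{t_k}(x_k)\geq0$ and \eqref{eq-bounds} give
\begin{equation}\label{eq-decrease}
f(x_k)-f(x_{k+1})\geq\sigma P_{t_k}(x_k)\geq\frac{\sigma t_k}{2s}\|\mathbf{d}(x_k)\|^2.
\end{equation}

\emph{Step 3: the limit point.} Let a subsequence $x_{k_l}$ converge to $\bar x$, which lies in $C$ because $C$ is closed. The sequence $f(x_k)$ is nonincreasing and has a subsequence converging to $f(\bar x)$, so the left side of \eqref{eq-decrease} tends to $0$. Suppose that $\mathbf{d}(\bar x)\neq\mathbf{0}_{\bar x}$. By \eqref{eq-strict}, we can fix $\tau\in\{1,\beta,\beta^2,\dots\}$ with $E_\tau(\bar x)>0$. For all large $l$, continuity gives $E_\tau(x_{k_l})>0$, and hence $t_{k_l}\geq\tau$. Letting $l\to\infty$ in \eqref{eq-decrease} with $k=k_l$, we obtain
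\[
0\geq\frac{\sigma\tau}{2s}\|\mathbf{d}(\bar x)\|^2>0,
\]
which is absurd. So $\mathbf{d}(\bar x)=\mathbf{0}_{\bar x}$, and $\bar x$ is stationary by \eqref{eq-stationary}.
\end{proof}

\begin{remark}\label{rk-hypotheses}
This proof differentiates $R$ only in Step 1, and only along a fiber at its zero vector. So it applies unchanged to any continuous map $R:TM\to M$ such that $R_x(\mathbf{0}_x)=x$ and $R_x$ is differentiable at $\mathbf{0}_x$ with differential the identity.
\end{remark}

\subsection{The constant stepsize rule}

\begin{proof}[Proof of Proposition~\ref{prop-constant}]
Put $\sigma=1-sL/2\in(0,1)$ and fix $x\in C$. Taking $t=1$ in \eqref{eq-bounds} gives $\|\mathbf{d}\|^2\leq sP_1$. Since $r\mathbf{d}\in C_x$ for $0\leq r\leq1$ and $\nabla(f\circ R_x)(\mathbf{0}_x)=\nabla f(x)$, Inequality~\eqref{eq-lipschitz} yields
\[
f(x)-f(R_x(\mathbf{d}))=-\int_0^1\langle\nabla(f\circ R_x)(r\mathbf{d}),\mathbf{d}\rangle\,dr
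\geq P_1-\frac{L}{2}\|\mathbf{d}\|^2\geq\sigma P_1.
\]
So $\mathbf{d}(x)$ passes the Armijo test at every $x\in C$. Rule~\ref{ur-constant} therefore generates the same iterates as Rule~\ref{ur-direction} with this $\sigma$ and any $\beta\in(0,1)$, and Proposition~\ref{prop-main} applies.
\end{proof}

\end{document}
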